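\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\Ltwo}{\mathcal L_2}
\newcommand{\Linf}{\mathcal L_\infty}
\newcommand{\Hinf}{\mathcal H_\infty}
\newcommand{\eps}{\varepsilon}

\title{Robust Lateral String Stability of LTI Platoons under an
$\mathcal H_\infty$ Condition: Energy and Peak Bounds from One Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The error guarantees of a platoon controller should survive the addition of
vehicles. Li, Darbha, and Zhou proved such a guarantee for chains of identical
linear time-invariant (LTI) error systems, each driven by its predecessor's
output and a local $\Ltwo$ input. If the state matrix is Hurwitz and the
predecessor-to-follower transfer matrix has $\Hinf$ norm below one, then the
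$\Ltwo$ norms and the peaks of all outputs are bounded, independently of the
platoon length, by constant multiples of the largest initial state and the
largest input norm. This paper gives a shorter proof. We measure a signal by its
$\Ltwo$ norm plus a small multiple of its peak. In this norm the
predecessor-to-follower map is a contraction, so one ball contains every output
and both bounds follow at once. With the multiple set to zero, the argument
reduces to classical small-gain reasoning for the $\Ltwo$ bound alone. Under the
same conditions, we also obtain both bounds for the learn-from-predecessor
controller directly in physical coordinates.
\end{abstract}

\section{Introduction}
\IEEEPARstart{A}{vehicle} that steers with information from its predecessor
also inherits part of that predecessor's error. Lateral string stability asks
whether the resulting deviations from the planned path remain under control in
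a long platoon. Two measures matter: the $\Ltwo$ norm records the deviation
accumulated along the road, and the peak determines the clearance from
obstacles.

Li, Darbha, and Zhou \cite{LDZ} bound both measures, uniformly in the platoon
length, for identical stable LTI error systems whose predecessor-to-follower
transfer matrix has $\Hinf$ norm below one. Every vehicle may have its own
initial error and its own $\Ltwo$ perturbation. Their main theorem
\cite[Thm.~2]{LDZ} is the $\Ltwo$ bound, and \cite[Cor.~1]{LDZ} is the peak
bound. This paper proves the two together with one short argument.

\subsection{Related Work and Motivation}
String stability was formalized by Swaroop and Hedrick \cite{SH}, and an
$\mathcal L_p$ version was developed in \cite{Ploeg}. For lateral motion,
\cite{LDZ0} compares vehicles at equal arc length along the desired path, and
\cite{LDZ} adds initial errors and local perturbations to that setting.

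Uniform bounds are usually derived from a one-vehicle estimate with gain below
one. The closest general result we know is that of Karafyllis, Theodosis, and
Papageorgiou \cite[Thm.~1]{KTP}. It turns such an $\mathcal L_p$ estimate into
a bound involving the worst initial state, for nonlinear strings driven at
their ends. An $\Ltwo$ recursion of the same type appears in
\cite[Thm.~1]{KLD}. Besselink and Johansson \cite[Thms.~2 and~3]{BJ} allow
disturbances at every vehicle, but assume a gain below one in the peak norm.

An $\Hinf$ condition does not supply that assumption. For example,
$H(s)=\gamma(1-s)/(1+s)$ with $\gamma>0$ has $\Hinf$ norm $\gamma$ and
peak-to-peak gain $3\gamma$. For this reason, the proofs closest to ours have
two stages. Vegamoor \emph{et al.} \cite[Thm.~1]{VYRD} first bound the $\Ltwo$
norms along the string and then convert them into peak bounds, for strictly
proper coupling, a disturbance at the leader, and summable initial errors. The
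proof in \cite{LDZ} solves one recursion for the $\Ltwo$ norms. It then inserts
the result into a second recursion, needed because of the feedthrough, and
solves that one for the peaks.

\subsection{Proposed Approach and Contributions}
We choose a norm in which one stage suffices. Under the Hurwitz and $\Hinf$
conditions above, the contributions are as follows.
\begin{enumerate}
\item The predecessor-to-follower map is shown to contract the norm
$\|\cdot\|_{\Ltwo}+\eps\|\cdot\|_{\Linf}$ for all small $\eps\ge0$. This gives
\cite[Thm.~2 and Cor.~1]{LDZ} in their full generality. The proof needs no
separate treatment of the leader, no unrolled recursion or geometric sum, and
no second pass along the platoon.
\item The learn-from-predecessor (LFP) result \cite[Cor.~2]{LDZ} is obtained by
treating the learned input as the signal passed between vehicles. This removes
the auxiliary realization and the conversion of initial conditions in the
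appendix of \cite{LDZ}. It also bounds the slope of the lateral error.
\end{enumerate}

The tools are borrowed. Passing from a contraction to a uniform bound is the
classical small-gain step, as in \cite{BJ,KTP}. The estimate of a peak by an
$\Ltwo$ norm is used in \cite{VYRD,LDZ}. Combining two norms to obtain a single
estimate is familiar from Doeblin--Fortet and Lasota--Yorke inequalities
\cite{DF,LY}, and following the learned input is customary in iterative
learning control \cite{NG}. For the $\Ltwo$ bound in isolation, our proof is
shorter than that of \cite{LDZ}, but we claim no new idea beyond the small-gain
step. The saving over the other arguments known to us is that the same lines
also prove the peak bound.

\subsection{Organization of the Paper}
Section~\ref{sec:model} gives the model and the norm.
Section~\ref{sec:main} proves the main theorem, Section~\ref{sec:lfp} treats
LFP, and Section~\ref{sec:conclusion} concludes.

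\section{Platoon Model and Signal Norms}
\label{sec:model}
Signals are functions of the desired-path arc length $l_d\ge0$, and a prime
denotes $d/dl_d$. We write $|\cdot|$ for the Euclidean norm of a vector and the
induced norm of a matrix. The $\mathcal L_p$ norm of a vector- or matrix-valued
function $q$ is that of $|q|$ on $[0,\infty)$. For a stable transfer matrix,
$\|G\|_{\Hinf}=\sup_{\omega\in\mathbb R}|G(j\omega)|$.

\subsection{One-predecessor interconnection}
For $i=1,\ldots,N$, let
\begin{equation}
\label{eq:model}
\begin{aligned}
x_i'&=Ax_i+B_py_{i-1}+B_\psi\psi_i,\\
y_i&=C_yx_i+D_py_{i-1},\qquad y_0\equiv0.
\end{aligned}
\end{equation}
The matrices have arbitrary compatible dimensions and depend on neither $i$
nor $N$. This is the interconnection of \cite{LDZ}, with the leader included
through the convention $y_0\equiv0$. Its transfer matrices are
\begin{equation}
\begin{aligned}
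H(s)&=D_p+C_y(sI-A)^{-1}B_p,\\
T(s)&=C_y(sI-A)^{-1}B_\psi.
\end{aligned}
\end{equation}
Put $g(l_d)=C_ye^{Al_d}$. When $A$ is Hurwitz, $g$ decays exponentially, so
$g\in\mathcal L_1\cap\Ltwo\cap\Linf$ and both transfer matrices have finite
$\Hinf$ norms. The size of the data is measured by
\[
X=\max_{1\le i\le N}|x_i(0)|,\qquad
\Psi=\max_{1\le i\le N}\|\psi_i\|_{\Ltwo}.
\]

\subsection{A combined norm}
For $\eps\ge0$, define
\begin{equation}
\|q\|_\eps=\|q\|_{\Ltwo}+\eps\|q\|_{\Linf}.
\end{equation}
Terms multiplied by $\eps$ are omitted when $\eps=0$.

Let $D$ be a constant matrix, let $k\in\mathcal L_1\cap\Ltwo$ be a matrix
kernel with Laplace transform $K$, and put $G=D+K$. For every $u\in\Ltwo$,
\begin{equation}
\label{eq:conv}
\begin{aligned}
\|Du+k*u\|_\eps\le{}&
\big(\|G\|_{\Hinf}+\eps\|k\|_{\Ltwo}\big)\|u\|_{\Ltwo}\\
&+\eps\|Du\|_{\Linf},
\end{aligned}
\end{equation}
where $*$ is convolution on $[0,\infty)$. Indeed, after extension by zero,
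$Du+k*u$ has Fourier transform $G(j\omega)\hat u(\omega)$, so Plancherel's
identity bounds its $\Ltwo$ norm by $\|G\|_{\Hinf}\|u\|_{\Ltwo}$. The
Cauchy--Schwarz inequality gives
$|(k*u)(l_d)|\le\|k\|_{\Ltwo}\|u\|_{\Ltwo}$ for every $l_d$, which accounts for
the peak.

\section{Robust Lateral String Stability}
\label{sec:main}

\subsection{Definition}
The class $\mathcal K_\infty$ consists of the increasing homeomorphisms of
$[0,\infty)$. The following notion is due to \cite{LDZ}.

\begin{definition}[Robust $\Ltwo$ lateral string stability]
\label{def:rss}
A platoon with error states $x_{e,i}$, perturbations $w_i$, and performance
outputs $y_i$ is robustly $\Ltwo$ lateral string stable if one pair
$\rho_2,\sigma_2\in\mathcal K_\infty$ satisfies
\[
\max_i\|y_i\|_{\Ltwo}\le
\rho_2\big(\max_i|x_{e,i}(0)|\big)
+\sigma_2\big(\max_i\|w_i\|_{\Ltwo}\big)
\]
for all $N$, all initial states, and all $w_i\in\Ltwo$.
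\end{definition}

\subsection{General condition for LTI interconnections}
The theorem gives a bound of this form in terms of the states and inputs of
\eqref{eq:model}. Its last assertion is \cite[Thm.~2]{LDZ}.

\begin{thm}[Uniform bound in the combined norm]
\label{thm:main}
Let $A$ be Hurwitz and $\gamma:=\|H\|_{\Hinf}<1$. Take any $\eps\ge0$ with
$\theta:=\gamma+\eps\|gB_p\|_{\Ltwo}<1$, and put
\[
a=\|g\|_\eps,\qquad b=\|T\|_{\Hinf}+\eps\|gB_\psi\|_{\Ltwo}.
\]
Then, for all $N$, all initial states, and all $\psi_i\in\Ltwo$, the outputs of
\eqref{eq:model} satisfy
\begin{equation}
\label{eq:main}
\max_{1\le i\le N}\|y_i\|_\eps\le R:=\frac{aX+b\Psi}{1-\theta}.
\end{equation}
In particular, there are $\rho_2,\sigma_2\in\mathcal K_\infty$, independent of
$N$, with $\max_i\|y_i\|_{\Ltwo}\le\rho_2(X)+\sigma_2(\Psi)$.
\end{thm}

\begin{proof}
Variation of constants in \eqref{eq:model} gives
\[
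y_i=\big[D_py_{i-1}+(gB_p)*y_{i-1}\big]+g\,x_i(0)+(gB_\psi)*\psi_i.
\]
Suppose that $\|y_{i-1}\|_\eps\le R$, as is true for $y_0=0$. Since
$|D_p|=\lim_{\omega\to\infty}|H(j\omega)|\le\theta$, inequality
\eqref{eq:conv} bounds the $\eps$-norm of the bracket by
$\theta\|y_{i-1}\|_\eps$. With $D=0$, it bounds that of the last term by
$b\Psi$. Hence
\[
\|y_i\|_\eps\le\theta R+aX+b\Psi=R,
\]
and \eqref{eq:main} follows by induction. For the last assertion, take
$\rho_2(r)=\sigma_2(r)=(1+a+b)r/(1-\theta)$.
\end{proof}

\begin{rem}
\label{rem:feedthrough}
For $\eps=0$, the theorem also holds if a term $D_\psi\psi_i$ is added to the
output equation and $D_\psi$ is added to $T$. The only change in the proof is
that \eqref{eq:conv} is applied to $\psi_i$ with $D=D_\psi$.
\end{rem}

The peak bound \cite[Cor.~1]{LDZ} is already contained in \eqref{eq:main}.

\begin{cor}[Uniform peak bound]
\label{cor:peak}
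If $A$ is Hurwitz and $\|H\|_{\Hinf}<1$, there is a constant $c>0$, independent
of $N$, such that the outputs of \eqref{eq:model} satisfy
$\max_i\|y_i\|_{\Linf}\le c\,(X+\Psi)$.
\end{cor}

\begin{proof}
Take $\eps=(1-\gamma)/(1+\|gB_p\|_{\Ltwo})>0$, so that $1-\theta=\eps$. Then
\eqref{eq:main} gives the claim with $c=(1+a+b)/\eps^2$.
\end{proof}

\begin{rem}
At $\eps=0$, the coefficients in \eqref{eq:main} are
$\|g\|_{\Ltwo}/(1-\gamma)$ and $\|T\|_{\Hinf}/(1-\gamma)$. The second equals
the one computed in \cite{LDZ}. The first is no larger than the one computed
there, because $|e^{Al_d}|\le Me^{-\lambda l_d}$ implies
$\|g\|_{\Ltwo}\le|C_y|M/\sqrt{2\lambda}$. The peak constant $c$ can exceed the
constants produced by the two-stage proof. The statement of
\cite[Cor.~1]{LDZ}, like ours, asserts only that such constants exist.
\end{rem}

\section{Lateral String Stability Analysis under Learn-from-Predecessor Control}
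\label{sec:lfp}
Let $e_i$ be the lateral error of vehicle $i$ relative to the desired path.
After feedback linearization, the LFP platoon of \cite{LDZ} is
\begin{equation}
\label{eq:lfp}
\begin{aligned}
&e_i''+k_2e_i'+k_1e_i=v_i+w_i,\qquad v_1\equiv0,\\
&v_{i+1}=v_i+k_{LP}e_i+k_{LD}e_i'+k_{LDD}e_i''.
\end{aligned}
\end{equation}
Here $v_i$ is the learned input, $w_i\in\Ltwo$ is the local perturbation, and
the error state is $x_{e,i}=(e_i,e_i')^T$. We let the update define $v_{N+1}$
as well. Put
\begin{equation}
\label{eq:Hlfp}
H(s)=1+\frac{k_{LP}+k_{LD}s+k_{LDD}s^2}{s^2+k_2s+k_1}.
\end{equation}

\begin{cor}[Energy and peak bounds under LFP]
Let $k_1,k_2>0$, and let \eqref{eq:Hlfp} satisfy $\|H\|_{\Hinf}<1$. There is a
constant $c>0$, depending only on the gains, such that for all $N$ and
$1\le i\le N$,
\[
\|x_{e,i}\|_{\Ltwo}+\|x_{e,i}\|_{\Linf}\le cZ,
\]
where $Z=\max_j|x_{e,j}(0)|+\max_j\|w_j\|_{\Ltwo}$. In particular,
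\eqref{eq:lfp} satisfies Definition~\ref{def:rss} with performance output
$e_i$.
\end{cor}

\begin{proof}
Eliminating $e_i''$ from the update turns \eqref{eq:lfp} into
\begin{align*}
x_{e,i}'&=Ax_{e,i}+Bv_i+Bw_i,\\
v_{i+1}&=Cx_{e,i}+(1+k_{LDD})v_i+k_{LDD}w_i,
\end{align*}
where
\begin{gather*}
A=\begin{bmatrix}0&1\\-k_1&-k_2\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\end{bmatrix},\\
C=\begin{bmatrix}k_{LP}-k_1k_{LDD}&k_{LD}-k_2k_{LDD}\end{bmatrix}.
\end{gather*}
This is \eqref{eq:model} with $y_i=v_{i+1}$, $\psi_i=w_i$, and the extra
feedthrough of Remark~\ref{rem:feedthrough}. The matrix $A$ is Hurwitz. Since
$(sI-A)^{-1}B=(1,s)^T/(s^2+k_2s+k_1)$, the transfer function from $v_i$ to
$v_{i+1}$ is \eqref{eq:Hlfp}. Theorem~\ref{thm:main} with $\eps=0$ therefore
gives $\|v_i\|_{\Ltwo}\le c_1Z$, with $c_1$ depending only on the gains. Now
apply \eqref{eq:conv}, with $D=0$ and $\eps=1$, to the convolution in
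\[
x_{e,i}=e^{Al_d}x_{e,i}(0)+(e^{Al_d}B)*(v_i+w_i).
\]
As $e^{Al_d}$ decays exponentially, both terms are bounded in $\Ltwo$ and in
$\Linf$ by a constant multiple of $Z$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}
For identical LTI error systems with a Hurwitz state matrix and
$\|H\|_{\Hinf}<1$, adding a small multiple of the peak to the $\Ltwo$ norm
preserves the contraction between consecutive vehicles. One invariant ball then
yields both the robust $\Ltwo$ string stability theorem of Li, Darbha, and Zhou
and its peak counterpart. Applied to the learned input, the same estimate
covers their LFP controller without a change of state variables.

\begin{thebibliography}{11}
\bibitem{LDZ}
S.~Li, S.~Darbha, and Y.~Zhou, ``Robust lateral string stability and error
attenuation for heterogeneous vehicle platoons,'' arXiv:2611.30307, 2026.

\bibitem{SH}
D.~Swaroop and J.~K. Hedrick, ``String stability of interconnected systems,''
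\emph{IEEE Trans. Autom. Control}, vol.~41, no.~3, pp.~349--357, 1996.

\bibitem{Ploeg}
J.~Ploeg, N.~van~de Wouw, and H.~Nijmeijer, ``$\mathcal L_p$ string stability
of cascaded systems: Application to vehicle platooning,'' \emph{IEEE Trans.
Control Syst. Technol.}, vol.~22, no.~2, pp.~786--793, 2014.

\bibitem{LDZ0}
S.~Li, S.~Darbha, and Y.~Zhou, ``Lateral string stability for vehicle platoons:
Formulation, definition, and analysis,'' arXiv:2605.01731, 2026.

\bibitem{KTP}
I.~Karafyllis, D.~Theodosis, and M.~Papageorgiou, ``Sufficient conditions for
string stability,'' arXiv:2511.08027, 2025.

\bibitem{KLD}
N.~Kumar, S.~Li, and S.~Darbha, ``Course-referenced lateral control of
trail-following convoys: String stability and adaptive feedforward under load
uncertainty,'' arXiv:2611.20320, 2026.

\bibitem{BJ}
B.~Besselink and K.~H. Johansson, ``String stability and a delay-based spacing
policy for vehicle platoons subject to disturbances,'' \emph{IEEE Trans. Autom.
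Control}, vol.~62, no.~9, pp.~4376--4391, 2017; arXiv:1702.01031.

\bibitem{VYRD}
V.~Vegamoor, S.~Yan, S.~Rathinam, and S.~Darbha, ``Mobility and safety benefits
of connectivity in CACC vehicle strings,'' arXiv:2003.04511, 2020.

\bibitem{DF}
W.~Doeblin and R.~Fortet, ``Sur des cha\^{\i}nes \`a liaisons compl\`etes,''
\emph{Bull. Soc. Math. France}, vol.~65, pp.~132--148, 1937.

\bibitem{LY}
A.~Lasota and J.~A. Yorke, ``On the existence of invariant measures for
piecewise monotonic transformations,'' \emph{Trans. Amer. Math. Soc.},
vol.~186, pp.~481--488, 1973.

\bibitem{NG}
M.~Norrl\"of and S.~Gunnarsson, ``Time and frequency domain convergence
properties in iterative learning control,'' \emph{Int. J. Control}, vol.~75,
no.~14, pp.~1114--1126, 2002.
\end{thebibliography}

\end{document}
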